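\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Direct, inverse and saturation theorems for kernel-based learning of manifold-to-manifold maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast kernel interpolants and penalized least-squares approximants, followed by a closest point projection, converge to a map between compact manifolds. For kernels reproducing $H^\sigma$, we first sharpen estimates of Fischer and Wendland. The new bounds are linear in the target, allow perturbed data and no longer lose half the dimension in the least-squares case. For Mat\'ern and similar kernels, we then raise the order from $\sigma$ to $2\sigma$ and show that the order characterizes the smoothness of the map. Finally, we prove that the projected approximants beat the linear saturation order $2\sigma$ exactly for the critical points of the squared native space norm among manifold-valued maps. Every homotopy class contains such a map.
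\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Positive definite kernels turn values at scattered sites into an approximant by means of one linear system, and they need no mesh. This makes them attractive for maps $f:\cM\to\cN$ between compact manifolds, such as direction fields on a sphere or fields of orthonormal frames. The difficulty is that linear combinations of points of $\cN$ usually leave $\cN$. It can be met by passing to a linear space through a logarithm \cite{SharonWendland}, by using Riemannian means \cite{GSY}, or by approximating in an ambient space and moving each value to its closest point on $\cN$ \cite{GL,GHSS,HL}.

Fischer and Wendland \cite{FW} combined the last approach with the restricted kernels of Fuselier and Wright \cite{FuW}. Let $m$ be the dimension of $\cM$, let the kernel reproduce $H^\sigma(\cM)$, and let $h$ be the fill distance of the sites. For $f$ in the unit ball of $H^\beta$, their main result \cite[Theorem 4.7]{FW} gives the projected interpolant the $L_2$-order $\min\{\beta,\sigma\}$, with corresponding orders in other Sobolev norms. For the projected penalized least-squares approximant they assume $f\in H^\sigma$, exact data and quasi-uniform sites, and obtain the order $\sigma-m/2$ \cite[Theorem 4.8]{FW}.

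For real-valued functions, three further kinds of results are available.
\begin{enumerate}
\item Superconvergence results double the order on the range of the integral operator of the kernel \cite{Schaback,FuW}. See \cite{KSW} for intermediate orders, \cite{TWW} for penalized least squares, and \cite{HRW} for conditions under which this range is a Sobolev space on an embedded manifold.
\item Inverse results deduce smoothness from the order of convergence \cite{SW,Wenzel}.
\item Saturation results limit the order. On Lipschitz regions, Wenzel \cite{Wenzel} showed that an order greater than $2\sigma$ for all quasi-uniform sites forces $f=0$.
\end{enumerate}
Upper bounds are known to survive the projection in several settings \cite{GL,GHSS,HL}. Results of the second and third kind do not transfer in the same way, because the projection discards the normal part of the error. Gawlik and Leok \cite{GL2} observed that this can raise the order of special polynomial approximations to the exponential on matrix manifolds. We know of no inverse or saturation theorem for a projection-based scattered data method.

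In this work, we improve both theorems of \cite{FW} and prove a converse. For all kernels considered there, Theorem \ref{thm:direct} removes the loss of $m/2$ and extends the least-squares estimate to rough targets and perturbed data. Its bound is linear in the norm of $f$. The unit ball is replaced by a ball of radius $ch^{m/2-\beta}$, which for interpolation is the largest possible up to the constant. Under an asymptotic condition on the Fourier transform of the kernel, the theorem gives the order $\beta$ for all $m/2<\beta\le2\sigma$. This condition holds for all Mat\'ern kernels, and for Wendland kernels in even ambient dimension.

Under the same condition, Theorem \ref{thm:main} identifies exactly which maps are approximated with each of these orders. It also shows that the linear saturation theorem fails after projection. The error is $o(h^{2\sigma})$ if and only if $f$ is a critical point of the squared native space norm among $\cN$-valued maps. Such maps are higher-order relatives of harmonic maps and exist in every homotopy class. For Mat\'ern kernels their error is $\cO(h^{2\sigma+1})$, and this exponent cannot be raised in general.

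The paper moves from the linear to the nonlinear problem. Section \ref{sec:kernels} introduces the kernels and a family of scaled norms. Section \ref{sec:ambient} treats approximation in the ambient space and shows that the error operator almost commutes with multiplication. The main theorems are stated and proved in Section \ref{sec:maps}. Section \ref{sec:examples} works out examples on spheres.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Restricted kernels and scaled Sobolev norms}\label{sec:kernels}

Let $\cM\subseteq\R^d$ and $\cN\subseteq\R^\ell$ be smooth, compact, connected embedded submanifolds without boundary, of dimensions $m\ge1$ and $n\ge1$. Function spaces are taken over $\cM$ unless another domain is named. Scalar operators act componentwise on vector- and matrix-valued functions, and norms of components are combined in the Euclidean way. For $X=\{x_1,\dots,x_N\}\subseteq\cM$ and the intrinsic distance $d_\cM$, we set
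\[
h=h_{X,\cM}:=\sup_{x\in\cM}\min_j d_\cM(x,x_j),\qquad q_X:=\tfrac12\min_{i\ne j}d_\cM(x_i,x_j)\le h .
\]
We fix $\rho_0\ge5$ and call $X$ quasi-uniform if $h\le\rho_0q_X$.

As in \cite{FW}, we start from a real function $\Phi\in C(\R^d)\cap L_1(\R^d)$ with
\begin{equation}\label{decay}
c_1(1+\|\omega\|_2^2)^{-\tau}\le\widehat\Phi(\omega)\le c_2(1+\|\omega\|_2^2)^{-\tau},\qquad \sigma:=\tau-\frac{d-m}2>\max\Big\{1,\frac m2\Big\},
\end{equation}
where $c_1,c_2>0$. By \cite[Theorem 5]{FuW}, the restricted kernel $\Psi(x,y)=\Phi(x-y)$, $x,y\in\cM$, reproduces $H^\sigma$ for an inner product $\langle\cdot,\cdot\rangle_\Psi$ whose norm is equivalent to the usual one. For $y\in\R^N$ and $\lambda\ge0$, let
\[
Q_{X,\lambda}y:=\sum_{j=1}^N\alpha_j\Psi(\cdot,x_j),\qquad(\Psi(X,X)+\lambda I)\alpha=y,
\]
and write $Q_{X,\lambda}f$ if $y=f(X)$. For $\lambda>0$ this function minimizes $\|y-u(X)\|_2^2+\lambda\|u\|_\Psi^2$ over $u\in H^\sigma$, while $I_X:=Q_{X,0}$ is norm-minimal interpolation. We treat both cases at once by means of the resolution
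\begin{equation}\label{resolution}
\varepsilon:=\max\big\{h,(\lambda h^m)^{1/(2\sigma)}\big\}.
\end{equation}
Thus $\varepsilon=h$ for $0\le\lambda\le h^{2\sigma-m}$. For orders beyond $\sigma$ and for the inverse results we need more than \eqref{decay}.

\begin{definition}
Let $0<\theta\le1$. A function $\Phi$ satisfying \eqref{decay} is called $\theta$-regular if there is a $c_0>0$ such that
\[
\widehat\Phi(\omega)=c_0(1+\|\omega\|_2^2)^{-\tau}+\cO(\|\omega\|_2^{-2\tau-\theta}),\qquad\|\omega\|_2\to\infty .
\]
\end{definition}

Mat\'ern functions are $1$-regular for every length scale. Next, consider Wendland's function $\phi_{d',k}$ \cite[Chapters 9 and 10]{Wendland} as a radial function on $\R^d$, where $d\le d'$. Integrating its $d'$-variate Fourier transform over $d'-d$ variables gives \eqref{decay} with $2\tau=d+2k+1$. On $[0,1]$ the function is a polynomial whose lowest odd power is $r^{2k+1}$ and which has a zero of order $p=\lfloor d'/2\rfloor+2k+1$ at $r=1$. Separate the two endpoints by a smooth cutoff. The origin contributes $c_0\|\omega\|_2^{-2\tau}+\cO(\|\omega\|_2^{-2\tau-2})$ to $\widehat\Phi$. The rest is $\cO(\|\omega\|_2^{-p-(d+1)/2})$, by $p+1$ integrations by parts in the Hankel transform. Hence $\phi_{d,k}$ is $\frac12$-regular for even $d$, and $\phi_{d+2,k}$ is $1$-regular on $\R^d$ for every $d$.

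We now turn to the norms. Let $\Lambda=(1-\Delta)^{1/2}$ with the Laplace--Beltrami operator $\Delta$, and let $\|u\|_{H^s}=\|\Lambda^su\|_{L_2}$ for $s\in\R$. For $s\ge0$ this is equivalent to the norm defined by charts. The $L_2$ inner product and the duality extending it are written $\langle\cdot,\cdot\rangle$. We use the standard embedding, trace and interpolation theorems for Sobolev and Besov spaces \cite{Triebel}. We also use the following facts from \cite[Chapters 4 and 5]{RS}. For $s>m/2$, on $\cM$ or on a cube in $\R^m$, the space $H^s$ is an algebra, and every smooth function $F$ satisfies
\begin{equation}\label{moser}
\|F\circ u\|_{H^s}\le C(1+\|u\|_{H^s}),
\end{equation}
where $C$ depends on $u$ only through a bound for $\|u\|_{L_\infty}$.

All length scales $t,h,\varepsilon$ are tacitly smaller than a constant $t_0\le1$ depending on $\cM$ and $\sigma$. Constants $c,C>0$ may depend on the manifolds, on $\Phi$, on $\rho_0$ and on the indices of the spaces. They never depend on $X$, $\lambda$ or the scales, and they depend on $f$ only where we say so. Let $S_t$ be the orthogonal projection onto the eigenfunctions of $\Lambda$ with eigenvalue at most $1/t$. Then
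\begin{equation}\label{cutoff}
\|S_tu\|_{H^s}\le t^{r-s}\|u\|_{H^r},\qquad\|u-S_tu\|_{H^r}\le t^{s-r}\|u\|_{H^s},\qquad r\le s .
\end{equation}
We also fix a smooth $\varphi:[0,\infty)\to[0,1]$ which equals $1$ near $0$ and vanishes on $[1,\infty)$. The bump functions $\varphi_{x,t}:=\varphi(d_\cM(\cdot,x)/t)$ satisfy $\|\varphi_{x,t}\|_{C^j}\le Ct^{-j}$.

\begin{definition}
For $s\ge0$, the $H^s$-norm at scale $t$ is
\[
\|u\|_{s,t}:=\|u\|_{L_2}+t^s\|u\|_{H^s}.
\]
Let $1\le q\le\infty$ and $\mu\ge0$, with $\mu\in\N_0$ if $q=\infty$, and put $\nu:=\mu+m(1/2-1/q)_+$. The pair $(\mu,q)$ is called $s$-admissible if $\nu<s$, or if $\nu=s$ and $2\le q<\infty$.
\end{definition}

This includes all pairs considered in \cite{FW} except the endpoint $q=\infty$, $\nu=s$, at which $H^s$ is not contained in $W_q^\mu$.

\begin{lemma}\label{lem:scaled}
The scaled norms have the following properties.
\begin{enumerate}
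\item[(i)] If $0\le r\le s$, then $\|u\|_{r,t}\le C\|u\|_{s,t}$. If $(\mu,q)$ is $s$-admissible, then $\|u\|_{W_q^\mu}\le Ct^{-\nu}\|u\|_{s,t}$.
\item[(ii)] If $t^j\|a\|_{C^j}\le K$ for $0\le j\le\lceil s\rceil$, then $\|au\|_{s,t}\le CK\|u\|_{s,t}$.
\item[(iii)] Let $m/2<s\le\beta$ and let $F$ be smooth. If
\[
\|a\|_{L_\infty}+t^{\beta-m/2}\|a\|_{H^\beta}\le K,\qquad t^{-m/2}\|b\|_{s,t}\le K,
\]
then $\|F(a,b)u\|_{s,t}\le C_{F,K}\|u\|_{s,t}$. In particular, $\|bu\|_{s,t}\le Ct^{-m/2}\|b\|_{s,t}\|u\|_{s,t}$ for all $b,u\in H^s$.
\item[(iv)] If $s>m/2$ and $X$ is quasi-uniform, then $h^{m/2}\|u(X)\|_2\le C\|u\|_{s,h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first part of (i) follows from the spectral definition. The second is clear for $\nu=0$ and is the Sobolev embedding for $\nu=s$. Otherwise it follows from $B^\nu_{2,1}\subseteq W_q^\mu$ and $\|u\|_{B_{2,1}^\nu}\le C\|u\|_{L_2}^{1-\nu/s}\|u\|_{H^s}^{\nu/s}$.

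For the other statements we localize. Take a finite atlas with charts $\psi_j$ and a subordinate partition of unity $\chi_j$, and put $\Omega=(-2,2)^m$. Let $\Theta_i:\Omega\to\cM$ run through the maps $z\mapsto\psi_j^{-1}(t(k+z))$, $k\in\Z^m$, for which $t(k+\Omega)$ meets $\psi_j(\operatorname{supp}\chi_j)$. The Slobodeckij form of the norm shows that $\|v\|^2_{H^s(\R^m)}$ is equivalent to $\sum_k\|v\|^2_{H^s(k+\Omega)}$. Apply this to the dilates of $(\chi_ju)\circ\psi_j^{-1}$, and again with $\chi_j$ replaced by a cutoff equal to $1$ near its support. This gives, uniformly in $t$,
\[
\|u\|_{s,t}^2\asymp t^m\sum_i\|u\circ\Theta_i\|^2_{H^s(\Omega)} .
\]
In (ii), the functions $a\circ\Theta_i$ are bounded by $CK$ in $C^{\lceil s\rceil}(\overline\Omega)$, so the claim follows term by term. In (iii), scaling of the highest seminorm gives
\[
\|a\circ\Theta_i\|_{H^\beta(\Omega)}\le C\big(\|a\|_{L_\infty}+t^{\beta-m/2}\|a\|_{H^\beta}\big)\le CK,
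\]
and also $\|b\circ\Theta_i\|_{H^s(\Omega)}\le CK$. By \eqref{moser}, the functions $F(a,b)\circ\Theta_i$ are uniformly bounded in the algebra $H^s(\Omega)$, and we can again sum. For (iv), take $t=h$. The sets $\Theta_i(\Omega)$ cover $\cM$, each contains a bounded number of sites, and $H^s(\Omega)$ embeds into $C(\overline\Omega)$.
\end{proof}

The last tool of this section is the sampling inequality \cite[Theorem 3.10]{FW}. We need only the case
\begin{equation}\label{sampling}
\|u\|_{L_2}\le C\big(h^\sigma\|u\|_{H^\sigma}+h^{m/2}\|u(X)\|_2\big),\qquad u\in H^\sigma,
\end{equation}
which holds without any assumption on $q_X$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation in the ambient space}\label{sec:ambient}

This section studies the linear error $f-Q_{X,\lambda}f$. We write it as the solution of a variational problem, bound it from both sides, and then show that the solution operator almost commutes with multiplication. Functions are identified with their multiplication operators, $[A,A']=AA'-A'A$ is the commutator, and $\iota_1,\dots,\iota_d$ are the coordinate functions of $\R^d$ restricted to $\cM$.

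\subsection{The integral operator of a restricted kernel}

Let $Tv=\int_\cM\Psi(\cdot,y)v(y)\,dy$. The reproducing property gives $\langle Tv,z\rangle_\Psi=\langle v,z\rangle$. Hence $T$ extends to an isomorphism $H^{-\sigma}\to H^\sigma$, and its inverse $L:=T^{-1}$ satisfies
\[
\langle u,z\rangle_\Psi=\langle Lu,z\rangle,\qquad u,z\in H^\sigma .
\]
Isomorphism properties like the first one below are studied in \cite{HRW} for Mat\'ern kernels and surface splines. We give a proof for our class of kernels.

\begin{proposition}\label{prop:L}
Let $\Phi$ be $\theta$-regular.
\begin{enumerate}
\item[(i)] $L:H^s\to H^{s-2\sigma}$ is an isomorphism for $0\le s\le2\sigma+\theta/2$.
\item[(ii)] $[L,\iota_k]:H^s\to H^{s+\theta-2\sigma}$ is bounded for $0\le s\le2\sigma-\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K\in C(\R^d)\cap L_1(\R^d)$ satisfy $|\widehat K(\omega)|\le C(1+\|\omega\|_2)^{-2\tau-\theta}$. The integral operator $T_K$ on $\cM$ with kernel $K(x-y)$ is the adjoint of the trace, followed by convolution with $K$, followed by the trace. The trace maps $H^{r+(d-m)/2}(\R^d)$ boundedly onto $H^r$ for $r>0$. Therefore
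\begin{equation}\label{trace}
T_K:H^r\to H^{r+2\sigma+\theta}\quad\text{is bounded for }-2\sigma-\theta<r<0 .
\end{equation}
Write $\Phi=c_0\Phi_0+\Phi_1$ with $\widehat{\Phi_0}=(1+\|\cdot\|_2^2)^{-\tau}$, and accordingly $T=c_0T_0+T_1$. Then \eqref{trace} applies to $T_1$.

The kernel of $T_0$ is smooth off the diagonal. The radial profile of $\Phi_0$ is the Mat\'ern function of order $\tau-d/2=\sigma-m/2$, so its $m$-variate Fourier transform is a positive multiple of $(1+\|\xi\|_2^2)^{-\sigma}$. Near the diagonal in a chart $\psi$, Taylor's formula gives
\[
\|\psi^{-1}(x)-\psi^{-1}(y)\|_2^2=(x-y)^{\rm T}g(x,y)(x-y)
\]
with a smooth, positive definite matrix $g$. There the kernel equals
\[
c\,\det g(x,y)^{-1/2}\int_{\R^m}e^{i(x-y)^{\rm T}\xi}\big(1+\xi^{\rm T}g(x,y)^{-1}\xi\big)^{-\sigma}\,d\xi .
\]
Thus $T_0$ is a symmetric elliptic pseudodifferential operator of order $-2\sigma$. As such, it is a Fredholm operator $H^r\to H^{r+2\sigma}$ of index zero for every $r$ \cite[Chapter 7]{Taylor}.

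For $-2\sigma\le r\le\theta/2$, the operator $T_1$ maps $H^r$ into $H^{\min\{r,-\theta/4\}+2\sigma+\theta}$, which embeds compactly into $H^{r+2\sigma}$. So $T:H^r\to H^{r+2\sigma}$ is Fredholm of index zero as well. It is injective if $r\ge-\sigma$. If $r<-\sigma$, its range contains $H^\sigma$ and is therefore dense. This proves (i).

The kernel of $[\iota_k,T_0]$ comes from $K(x)=x_k\Phi_0(x)$, whose Fourier transform is $\cO(\|\omega\|_2^{-2\tau-1})$. Hence $[\iota_k,T]$ has the mapping property \eqref{trace}. Now (ii) follows from (i) and $[L,\iota_k]=L[\iota_k,T]L$.
\end{proof}

\subsection{Upper and lower error bounds}

We abbreviate $Q=Q_{X,\lambda}$ and introduce a Hilbert space $Z$ with inner product $B$ by
\begin{align*}
Z&:=H^\sigma,&B(u,z)&:=\langle u,z\rangle_\Psi+\lambda^{-1}\textstyle\sum_ju(x_j)z(x_j)&&\text{if }\lambda>0,\\
Z&:=\{z\in H^\sigma:z(X)=0\},&B(u,z)&:=\langle u,z\rangle_\Psi&&\text{if }\lambda=0 .
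\end{align*}
Define $G:H^{-\sigma}\to Z$ by $B(Gv,z)=\langle v,z\rangle$ for all $z\in Z$. For $f\in H^\sigma$, the optimality conditions for $Qf$ say that $f-Qf\in Z$ and $B(f-Qf,z)=\langle f,z\rangle_\Psi$ for all $z\in Z$. In other words,
\begin{equation}\label{errorG}
f-Qf=GLf .
\end{equation}
Since $\lambda h^m\le\varepsilon^{2\sigma}$, inequality \eqref{sampling} yields $\|z\|_{\sigma,\varepsilon}^2\le C\varepsilon^{2\sigma}B(z,z)$ on $Z$. For $0\le r\le\sigma$ we also have $B(Gv,Gv)=\langle v,Gv\rangle\le C\varepsilon^{-r}\|v\|_{H^{-r}}\|Gv\|_{\sigma,\varepsilon}$. Together these give
\begin{equation}\label{boundG}
\|Gv\|_{\sigma,\varepsilon}\le C\varepsilon^{2\sigma-r}\|v\|_{H^{-r}},\qquad0\le r\le\sigma .
\end{equation}

The next estimate rests on familiar ideas, namely the doubling argument of \cite{Schaback,KSW} and the band-limited approximation of \cite{NWW}. We need it in the scaled norm.

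\begin{proposition}\label{prop:linear}
Let $m/2<\beta\le2\sigma$, $s=\min\{\beta,\sigma\}$ and $f\in H^\beta$, and let $Y$ be data observed at $X$. Assume that $\Phi$ is $\theta$-regular if $\beta>\sigma$, and that $X$ is quasi-uniform if $\beta<\sigma$ or $Y\ne f(X)$. Then
\[
\|f-QY\|_{s,\varepsilon}\le C\big(\varepsilon^\beta\|f\|_{H^\beta}+h^{m/2}\|Y-f(X)\|_2\big).
\]
\end{proposition}

\begin{proof}
For $\beta\ge\sigma$ and exact data, apply \eqref{boundG} with $v=Lf$ and $r=2\sigma-\beta$. For the remaining cases we first show that quasi-uniform sets satisfy
\begin{equation}\label{stability}
\|Qy\|_{\sigma,\varepsilon}\le Ch^{m/2}\|y\|_2,\qquad y\in\R^N .
\end{equation}
We have $\|(Qy)(X)\|_2\le\|y\|_2$, since $\Psi(X,X)$ is positive definite. By \eqref{sampling}, it thus suffices to bound $\varepsilon^\sigma\|Qy\|_\Psi$. If $\varepsilon>h$, then $\lambda=\varepsilon^{2\sigma}h^{-m}$, and comparison with the zero function gives $\lambda\|Qy\|_\Psi^2\le\|y\|_2^2$. If $\varepsilon=h$, we compare with the interpolant $u=\sum_jy_j\varphi_{x_j,q_X}$. Its summands live on disjoint balls, so
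\[
h^\sigma\|Qy\|_\Psi\le h^\sigma\|u\|_\Psi\le C\|u\|_{\lceil\sigma\rceil,h}\le Ch^{m/2}\|y\|_2 .
\]
This proves \eqref{stability}, which bounds the contribution $Q(f(X)-Y)$ of the perturbation.

Finally, let $\beta<\sigma$, $g=S_\varepsilon f$ and $w=f-g$. By \eqref{cutoff} and the case $\beta=\sigma$, both $\|g-Qg\|_{\sigma,\varepsilon}$ and $\|w\|_{\beta,\varepsilon}$ are at most $C\varepsilon^\beta\|f\|_{H^\beta}$. By \eqref{stability} and Lemma \ref{lem:scaled}(iv), $\|Qw\|_{\sigma,\varepsilon}\le C\|w\|_{\beta,h}\le C\|w\|_{\beta,\varepsilon}$. Adding the three terms completes the proof.
\end{proof}

For $r=0$, the bound \eqref{boundG} is attained by every $v$.

\begin{lemma}\label{lem:lower}
There is a $c>0$ such that $\liminf h^{-2\sigma}\|Gv\|_{L_2}\ge c\|v\|_{L_2}$ for all $v\in L_2$, as $h\to0$ with quasi-uniform $X$ and $0\le\lambda\le h^{2\sigma-m}$.
\end{lemma}

\begin{proof}
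The operators $h^{-2\sigma}G$ are uniformly bounded on $L_2$, so we may assume that $v$ is smooth and nonzero. The function $z=(1-\sum_j\varphi_{x_j,q_X/2})v$ vanishes on $X$. Lemma \ref{lem:scaled}(ii) gives $B(z,z)\le Ch^{-2\sigma}\|v\|_{\sigma,h}^2$, and $\|v\|_{\sigma,h}\to\|v\|_{L_2}$.

The open balls of radius $q_X$ about the sites are disjoint, and halving their radius multiplies their volume by $2^{-m}+o(1)$. Since $v$ is uniformly continuous, it follows that $\liminf\langle v,z\rangle\ge(1-2^{-m})\|v\|_{L_2}^2$. It remains to insert both facts into
\[
\langle v,z\rangle^2=B(Gv,z)^2\le B(Gv,Gv)B(z,z)\le\|v\|_{L_2}\|Gv\|_{L_2}B(z,z).\qedhere
\]
\end{proof}

\subsection{Commutators with Sobolev functions}

We will have to commute $G$ with the tangent projector along $f$, which is no smoother than $f$. The next lemma reduces this task to commutators with coordinate functions. Its proof adapts a standard Fourier argument from the theory of derivations, see \cite[Section 3.2]{BR}.

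\begin{lemma}\label{lem:comm}
Let $s\ge0$, $0<\alpha,\theta\le1$ and $\gamma>m/2+\max\{s,\alpha\}$. Assume that the linear operator $A:L_2\to H^s$ satisfies
\[
\|Av\|_{s,t}\le K\|v\|_{L_2},\qquad\|[\iota_k,A]v\|_{s,t}\le Kt^\theta\|v\|_{L_2},\qquad1\le k\le d .
\]
Then $\|[a,A]v\|_{s,t}\le CKt^{\alpha\theta}\|a\|_{H^\gamma}\|v\|_{L_2}$ for all scalar- or matrix-valued $a\in H^\gamma$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $a$, $K=1$ and $\|v\|_{L_2}=1$. We complexify and put $E_\omega(x)=e^{i\omega^{\rm T}x}$ for $\omega\in\R^d$. Multiplication by $E_\omega$ is unitary on $L_2$. Lemma \ref{lem:scaled}(ii) at the scale $t'=t/(1+t\|\omega\|_2)$ gives
\[
\|E_\omega u\|_{s,t}\le(t/t')^s\|E_\omega u\|_{s,t'}\le C(1+t\|\omega\|_2)^s\|u\|_{s,t}.
\]
Differentiating $r\mapsto E_{r\omega}AE_{(1-r)\omega}$ shows
\[
[E_\omega,A]=i\sum_{k=1}^d\omega_k\int_0^1E_{r\omega}[\iota_k,A]E_{(1-r)\omega}\,dr .
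\]
We may use this formula or bound the two terms of the commutator separately. With $p=\max\{s,\alpha\}$, we obtain
\[
\|[E_\omega,A]v\|_{s,t}\le C(1+t\|\omega\|_2)^s\min\{1,t^\theta\|\omega\|_2\}\le Ct^{\alpha\theta}(1+\|\omega\|_2)^p .
\]
Indeed, the middle expression is at most $C(t^\theta\|\omega\|_2)^\alpha$ if $t\|\omega\|_2\le1$, and at most $C(t\|\omega\|_2)^p$ otherwise.

Now $a$ is the trace of some $\tilde a\in H^{\gamma+(d-m)/2}(\R^d)$ of norm at most $C\|a\|_{H^\gamma}$. Since $\gamma+(d-m)/2>d/2+p$, the Cauchy--Schwarz inequality gives
\[
\int_{\R^d}(1+\|\omega\|_2)^p|\widehat{\tilde a}(\omega)|\,d\omega\le C\|a\|_{H^\gamma}.
\]
The claim follows from $[a,A]=(2\pi)^{-d}\int\widehat{\tilde a}(\omega)[E_\omega,A]\,d\omega$.
\end{proof}

\begin{proposition}\label{prop:commG}
Let $\Phi$ be $\theta$-regular. Then, for arbitrary $X$ and $\lambda\ge0$,
\[
\|[a,G]v\|_{\sigma,\varepsilon}\le C\varepsilon^{2\sigma+\theta}\|a\|_{H^{2\sigma}}\|v\|_{L_2},\qquad a\in H^{2\sigma},\ v\in L_2 .
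\]
\end{proposition}

\begin{proof}
Multiplication by $\iota_k$ preserves $Z$, and it is symmetric for the discrete part of $B$. For $u=Gv$ and $z\in Z$ we therefore have
\[
B([\iota_k,G]v,z)=B(\iota_ku,z)-B(u,\iota_kz)=\langle[L,\iota_k]u,z\rangle .
\]
This means $[\iota_k,G]=G[L,\iota_k]G$. Applying \eqref{boundG} with $r=\sigma$, then Proposition \ref{prop:L}(ii), and then \eqref{boundG} with $r=0$, we find
\[
\|[\iota_k,G]v\|_{\sigma,\varepsilon}\le C\varepsilon^\sigma\|Gv\|_{H^{\sigma-\theta}}\le C\varepsilon^\theta\|Gv\|_{\sigma,\varepsilon}\le C\varepsilon^{2\sigma+\theta}\|v\|_{L_2}.
\]
Now use Lemma \ref{lem:comm} with $K=C\varepsilon^{2\sigma}$, $t=\varepsilon$, $s=\sigma$, $\alpha=1$ and $\gamma=2\sigma$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation of manifold-to-manifold maps}\label{sec:maps}

For $\beta>m/2$, let $H^\beta(\cM,\cN)$ consist of the maps in $H^\beta$ with values in $\cN$. By the tubular neighborhood theorem, see \cite[Section 4.1]{FW}, there is a $\delta>0$ such that the closest point projection $\cP_\cN$ is well-defined and smooth on $U=\{u\in\R^\ell:\operatorname{dist}(u,\cN)<2\delta\}$. Moreover, $\cP_\cN(p+w)=p$ whenever $w$ is normal to $\cN$ at $p$ and $\|w\|_2<2\delta$. The approximants of \cite{FW} are
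\[
Q_{X,\lambda,\cN}Y:=\cP_\cN\circ Q_{X,\lambda}Y,\qquad I_{X,\cN}:=Q_{X,0,\cN}.
\]
We call them well-defined if $Q_{X,\lambda}Y$ takes its values in $U$.

\subsection{The error after projection}

Fix $P\in C_c^\infty(\R^\ell,\R^\ell)$ which agrees with $\cP_\cN$ within distance $\delta$ of $\cN$. For $f:\cM\to\cN$, the matrix $\Pi_f(x):=DP(f(x))$ is the orthogonal projector onto $T_{f(x)}\cN$. We put $\Pi_f^\perp:=I-\Pi_f$. By \eqref{moser},
\begin{equation}\label{projector}
\|\Pi_f\|_{H^\beta}\le C(1+\|f\|_{H^\beta}),\qquad\beta>m/2 .
\end{equation}
The proofs in \cite{GHSS,FW} apply the linear operator a second time, to the projected function. We factor the nonlinear error through the tangential part of the linear one. This refines the mean value argument used for $L_p$-errors in \cite{GHSS}.

\begin{lemma}\label{lem:transfer}
Let $m/2<s\le\beta$. There are constants $c,C>0$ such that the following holds for all $f\in H^\beta(\cM,\cN)$ and all $e:\cM\to\R^\ell$ in $H^s$.
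\begin{enumerate}
\item[(i)] If $\|e\|_{L_\infty}\le c$, then $f-e$ maps into $U$ and, at every point of $\cM$,
\[
\tfrac12\|\Pi_fe\|_2\le\|f-\cP_\cN(f-e)\|_2\le2\|\Pi_fe\|_2 .
\]
\item[(ii)] If $t^{\beta-m/2}\|f\|_{H^\beta}\le1$ and $t^{-m/2}\|e\|_{s,t}\le c$, then $f-e$ maps into $U$ and
\[
\|f-\cP_\cN(f-e)\|_{s,t}\le C\|\Pi_fe\|_{s,t},\qquad\|\Pi_fe\|_{s,t}\le C\|e\|_{s,t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For small $c$ we have $\|e\|_{L_\infty}<\delta$ in both cases, in the second by Lemma \ref{lem:scaled}(i). Hence $P(f-\Pi_f^\perp e)=f$ and $P(f-e)=\cP_\cN(f-e)$. Integration along the segment between these two arguments gives
\[
f-\cP_\cN(f-e)=F(f,e)\,\Pi_fe,\qquad F(p,w):=\int_0^1DP\big(p-w+rDP(p)w\big)\,dr .
\]
The function $F$ is smooth on $\R^\ell\times\R^\ell$, and $F(f,0)=\Pi_f$. So $F(f,e)\Pi_fe$ differs from $\Pi_fe$ by at most $C\|e\|_2\|\Pi_fe\|_2$, which proves (i). Statement (ii) is Lemma \ref{lem:scaled}(iii), applied to $F(f,e)$ and to $DP(f)$.
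\end{proof}

\subsection{Direct estimates}

Our first main result covers interpolation and penalized least squares together. Recall that $\varepsilon$ is given by \eqref{resolution} and that $\nu=\mu+m(1/2-1/q)_+$.

\begin{theorem}\label{thm:direct}
Let $\Phi$ satisfy \eqref{decay}, let $m/2<\beta\le2\sigma$, and let $(\mu,q)$ be $\min\{\beta,\sigma\}$-admissible. If $\beta>\sigma$, let $\Phi$ be $\theta$-regular. Then there are constants $\varepsilon_0,c,C>0$ with the following property. Let $X\subseteq\cM$ and $\lambda\ge0$ satisfy $\varepsilon\le\varepsilon_0$, and let $f\in H^\beta(\cM,\cN)$ and the data $Y\in(\R^\ell)^N$ satisfy
\begin{equation}\label{resolved}
\varepsilon^\beta\|f\|_{H^\beta}+h^{m/2}\|Y-f(X)\|_2\le c\,\varepsilon^{m/2}.
\end{equation}
If $\beta<\sigma$ or $Y\ne f(X)$, assume also that $X$ is quasi-uniform.
\begin{enumerate}
\item The approximant $Q_{X,\lambda,\cN}Y$ is well-defined, and
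\[
\|f-Q_{X,\lambda,\cN}Y\|_{W_q^\mu}\le C\varepsilon^{-\nu}\big(\varepsilon^\beta\|f\|_{H^\beta}+h^{m/2}\|Y-f(X)\|_2\big).
\]
\item If $\beta=2\sigma$ and $Y=f(X)$, then
\[
\|f-Q_{X,\lambda,\cN}f\|_{W_q^\mu}\le C\varepsilon^{2\sigma-\nu}\Big(\|\Pi_fLf\|_{L_2}+\varepsilon^\theta\big(1+\|f\|_{H^{2\sigma}}\big)\|f\|_{H^{2\sigma}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s=\min\{\beta,\sigma\}$ and $e=f-QY$. For small $c$, condition \eqref{resolved} and Proposition \ref{prop:linear} show that Lemma \ref{lem:transfer}(ii) applies with $t=\varepsilon$. Together with Lemma \ref{lem:scaled}(i), it gives
\[
\|f-Q_{X,\lambda,\cN}Y\|_{W_q^\mu}\le C\varepsilon^{-\nu}\|\Pi_fe\|_{s,\varepsilon}\le C\varepsilon^{-\nu}\|e\|_{s,\varepsilon}.
\]
Proposition \ref{prop:linear} now yields the first statement. For the second, \eqref{errorG} gives
\begin{equation}\label{leading}
\Pi_fe=G(\Pi_fLf)+[\Pi_f,G]Lf .
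\end{equation}
We bound the first term by \eqref{boundG} with $r=0$, and the second by Proposition \ref{prop:commG} and \eqref{projector}.
\end{proof}

To compare this with \cite{FW}, take exact data. For interpolation, the order $\min\{\beta,\sigma\}-\nu$ becomes $\min\{\beta,2\sigma\}-\nu$. For penalized least squares with $\|f\|_{H^\sigma}\le1$ and quasi-uniform $X$, the bound of \cite[Theorem 4.8]{FW} can be written as
\[
Ch^{-\nu}\big(h^{\sigma-m/2}+\sqrt\lambda+h^{2\sigma-m}/\sqrt\lambda\big).
\]
For the same kernels and arbitrary $X$, Theorem \ref{thm:direct} gives
\[
C\varepsilon^{\sigma-\nu}\le Ch^{m/2}h^{-\nu}\big(h^{\sigma-m/2}+\sqrt\lambda\big).
\]
This gains at least the factor $h^{m/2}$ for every $\lambda$ and stays bounded as $\lambda\to0$.

For interpolation of exact data, \eqref{resolved} reads $\|f\|_{H^\beta}\le ch^{m/2-\beta}$. Only the constant in this condition can be improved. The reason is the topological obstruction to continuous motion planning found by Farber \cite{Farber}.

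\begin{proposition}
Let $\beta>m/2$. There is a $C>0$ such that for every sufficiently dense quasi-uniform $X$ there are a smooth $f:\cM\to\cN$ with $\|f\|_{H^\beta}\le Ch^{m/2-\beta}$ and a point $x\in\cM$ for which $I_Xf(x)$ has more than one closest point on $\cN$.
\end{proposition}

\begin{proof}
Fix $p_0\in\cN$. For $p\in\cN$, choose a shortest geodesic $g_p:[0,1]\to\cN$ from $p_0$ to $p$ and put $f_p=g_p\circ\varphi_{x_1,q_X}$. The derivatives of $g_p$ are bounded uniformly in $p$. Hence $\|f_p-p_0\|_{\lceil\beta\rceil,h}\le Ch^{m/2}$, which gives the norm bound for $f_p$.

The data of $f_p$ are $p$ at $x_1$ and $p_0$ at all other sites, so $I_Xf_p(x)$ is continuous in $(p,x)$. Suppose that all these values have a unique closest point. By compactness of $\cN$, this point then depends continuously on $(p,x)$. Moving $x$ along a path from $x_1$ to $x_2$ gives a homotopy from the identity of $\cN$ to a constant map. This is impossible, since $H_n(\cN;\Z_2)\ne0$.
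\end{proof}

\subsection{Inverse and saturation results}

In this subsection $\Phi$ is $\theta$-regular, and constants in the proofs may depend on $f$. By Lemma \ref{lem:transfer}(i), the error of the projected approximant carries only tangential information. We will recover the normal information from the constraint $f(\cM)\subseteq\cN$.

For $0<\beta<2\sigma$, the Besov space $B_{2,\infty}^\beta$ consists of all $f$ with
\[
\inf_{g\in H^{2\sigma}}\big(\|f-g\|_{L_2}+t^{2\sigma}\|g\|_{H^{2\sigma}}\big)=\cO(t^\beta),\qquad t\to0 .
\]
It is contained in $H^\gamma$ for all $\gamma<\beta$. By Proposition \ref{prop:L}, $L$ is positive and self-adjoint in $L_2$ with domain $H^{2\sigma}$. We measure smoothness with the self-adjoint contractions
\[
R_t:=(1+t^{2\sigma}L)^{-1},\qquad D_t:=1-R_t=t^{2\sigma}LR_t .
\]
They satisfy
\begin{equation}\label{resolvent}
\|R_tv\|_{2\sigma,t}\le C\|v\|_{L_2},\qquad\|D_tv\|_{L_2}\le Ct^r\|v\|_{H^r},\quad0\le r\le2\sigma,
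\end{equation}
where the second bound follows by interpolation between $r=0$ and $r=2\sigma$. The identity $[\iota_k,R_t]=t^{2\sigma}R_t[L,\iota_k]R_t$ and Proposition \ref{prop:L}(ii) give
\begin{equation}\label{commR}
\|[\iota_k,R_t]v\|_{2\sigma,t}\le Ct^{2\sigma}\|R_tv\|_{H^{2\sigma-\theta}}\le Ct^\theta\|v\|_{L_2}.
\end{equation}

For the next two lemmas, fix $m/2<\gamma_0<2\sigma$ and $f\in H^{\gamma_0}(\cM,\cN)$, and write $\Pi=\Pi_f$. Choose $0<\alpha<\min\{1,\gamma_0-m/2\}$ and set
\[
\xi:=\frac{\alpha\theta}{4\sigma+2},\qquad\kappa:=\frac{\xi\theta}4\le\frac{\alpha\theta}4 .
\]
Lemma \ref{lem:comm} with $s=0$ shows that
\begin{equation}\label{commPi}
\|[\Pi,D_t]v\|_{L_2}=\|[\Pi,R_t]v\|_{L_2}\le Ct^{\alpha\theta}\|v\|_{L_2}.
\end{equation}
The first lemma says that the fine scales of $f$ are nearly tangent to $\cN$. Its proof is a crude form of Bony's paralinearization \cite{Bony}, followed by an integration as in Marchaud's inequality.

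\begin{lemma}\label{lem:normal}
If $f\in H^\gamma$ with $\gamma_0\le\gamma\le2\sigma$, then $\|\Pi^\perp D_tf\|_{L_2}=\cO(t^{\min\{\gamma+\kappa,2\sigma\}})$.
\end{lemma}

\begin{proof}
Put $r=t^{1-\xi}\ge t$, $g=S_rf$ and $w=f-g$. By \eqref{cutoff} and Lemma \ref{lem:scaled}(i), we have $\|w\|_{L_2}\le Cr^\gamma$ and $\|w\|_{L_\infty}\le Cr^\alpha$. Taylor expansion of $P$ about $f=P(f)$ gives
\[
f=P(g)+\Pi w+\varrho,\qquad\|\varrho\|_{L_2}\le C\|w\|_{L_\infty}\|w\|_{L_2}\le Cr^{\gamma+\alpha}.
\]
We apply $\Pi^\perp D_t^2$ to the three terms. Let $s=2\sigma+\theta/2$. By \eqref{resolvent} and Proposition \ref{prop:L}(i),
\[
\|D_t^2u\|_{L_2}\le t^{2\sigma}\|D_tLu\|_{L_2}\le Ct^s\|u\|_{H^s},\qquad u\in H^s .
\]
Since $g$ is uniformly bounded, \eqref{moser} and \eqref{cutoff} give $\|P(g)\|_{H^s}\le Cr^{\gamma-s}$. Hence
\[
\|D_t^2P(g)\|_{L_2}\le Ct^\gamma(t/r)^{s-\gamma}\le Ct^{\gamma+\xi\theta/2}=Ct^{\gamma+2\kappa}.
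\]
Next, $\Pi^\perp D_t^2\Pi w=\Pi^\perp[D_t^2,\Pi]w$ has norm at most $Ct^{\alpha\theta}r^\gamma$, by \eqref{commPi}. This term and the one from $\varrho$ are both bounded by
\[
Cr^{\gamma+\alpha\theta}\le Ct^{\gamma+\alpha\theta-\xi(2\sigma+1)}=Ct^{\gamma+\alpha\theta/2}.
\]
Altogether, $\|\Pi^\perp D_t^2f\|_{L_2}\le Ct^{\gamma+2\kappa}$ for all $t$ up to some $t_1\le1$.

Finally, we have $\frac d{dt}(t^{-2\sigma}D_tf)=-2\sigma t^{-2\sigma-1}D_t^2f$, and $\Pi^\perp$ does not depend on $t$. Therefore
\[
t^{-2\sigma}\|\Pi^\perp D_tf\|_{L_2}\le C+C\int_t^{t_1}u^{\gamma+\kappa-2\sigma}u^{\kappa-1}\,du\le Ct^{\min\{\gamma+\kappa-2\sigma,0\}}.\qedhere
\]
\end{proof}

As the gain $\kappa$ does not depend on $\gamma$, it can be iterated.

\begin{lemma}\label{lem:bootstrap}
Let $\gamma_0<\beta\le2\sigma$. Assume that
\[
\|\Pi D_tf\|_{L_2}=\cO(t^{\min\{\gamma+\kappa,\beta\}})
\]
for every $\gamma\in[\gamma_0,\beta)$ with $f\in H^\gamma$. Then $f\in B_{2,\infty}^\beta$ if $\beta<2\sigma$, and $f\in H^{2\sigma}$ if $\beta=2\sigma$.
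\end{lemma}

\begin{proof}
Start with $\gamma=\gamma_0$ and put $b=\min\{\gamma+\kappa,\beta\}$. The assumption and Lemma \ref{lem:normal} give
\[
\|f-R_tf\|_{L_2}+t^{2\sigma}\|R_tf\|_{H^{2\sigma}}\le C\|D_tf\|_{L_2}=\cO(t^b).
\]
If $b<2\sigma$, this means $f\in B_{2,\infty}^b$. If $b=2\sigma$, then $R_tf$ is bounded in $H^{2\sigma}$ and tends to $f$ in $L_2$, so $f\in H^{2\sigma}$. We are done if $b=\beta$. Otherwise $f\in H^{\gamma+\kappa/2}$, and we repeat the argument with $\gamma+\kappa/2$ in place of $\gamma$. This ends after finitely many steps.
\end{proof}

We now introduce the maps for which the leading term in the second part of Theorem \ref{thm:direct} vanishes.

\begin{definition}
A map $f\in H^\sigma(\cM,\cN)$ is called $\Psi$-harmonic if $\langle f,\Pi_fz\rangle_\Psi=0$ for all $z:\cM\to\R^\ell$ in $H^\sigma$.
\end{definition}

By Taylor's formula and \eqref{moser}, $\cP_\cN(f+rz)=f+r\Pi_fz+\cO(r^2)$ in $H^\sigma$ as $r\to0$. So the $\Psi$-harmonic maps are the critical points of $\|\cdot\|_\Psi^2$ on $H^\sigma(\cM,\cN)$. With the Dirichlet energy in place of $\|\cdot\|_\Psi^2$ one obtains the harmonic maps, and $-\Pi_fLf$ becomes their tension field \cite{EL}.

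\begin{proposition}\label{prop:harmonic}
Every homotopy class of continuous maps $\cM\to\cN$ contains a $\Psi$-harmonic map. A map $f\in H^\sigma(\cM,\cN)$ is $\Psi$-harmonic if and only if $f\in H^{2\sigma}$ and $\Pi_fLf=0$.
\end{proposition}

\begin{proof}
Every homotopy class contains smooth maps. Since $\sigma>m/2$, a sequence minimizing $\|\cdot\|_\Psi$ in the class has a subsequence which converges weakly in $H^\sigma$ and uniformly. Its limit belongs to the same class and is a minimizer, hence $\Psi$-harmonic.

For $f\in H^{2\sigma}$ we have $\langle f,\Pi_fz\rangle_\Psi=\langle\Pi_fLf,z\rangle$. It therefore remains to show that a $\Psi$-harmonic $f$ lies in $H^{2\sigma}$. We use the notation above with $\gamma_0=\sigma$. Let $\|v\|_{L_2}=1$ and $u=R_t\Pi v-\Pi R_tv$. Since $\langle f,\Pi R_tv\rangle_\Psi=0$,
\begin{equation}\label{weak}
\langle\Pi D_tf,v\rangle=t^{2\sigma}\langle f,R_t\Pi v\rangle_\Psi=t^{2\sigma}\langle Lf,u\rangle .
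\end{equation}
Split $\Pi=a+b$ with $a=S_t\Pi$. By \eqref{cutoff} and Lemma \ref{lem:scaled}(i),
\[
\|b\|_{\sigma,t}\le Ct^\sigma,\qquad\|a\|_{L_\infty}+t^{2\sigma-m/2}\|a\|_{H^{2\sigma}}\le C .
\]
Lemma \ref{lem:scaled}(iii) and \eqref{resolvent} then give $\|bR_tv\|_{\sigma,t}\le Ct^\alpha$ and $\|aR_tv\|_{2\sigma,t}\le C$. Consequently, the function
\[
u_1:=u+bR_tv=R_t\Pi v-aR_tv
\]
satisfies $\|u_1\|_{2\sigma,t}\le C$, and also $\|u_1\|_{L_2}\le Ct^{\alpha\theta}$ by \eqref{commPi}. From $\|u_1\|_{H^\sigma}^2\le\|u_1\|_{L_2}\|u_1\|_{H^{2\sigma}}$ we conclude that $\|u\|_{\sigma,t}\le Ct^{\alpha\theta/2}$.

If $f\in H^\gamma$ with $\sigma\le\gamma<2\sigma$, the modulus of \eqref{weak} is thus at most $Ct^{2\sigma}\|u\|_{H^{2\sigma-\gamma}}\le Ct^{\gamma+\alpha\theta/2}$. Hence Lemma \ref{lem:bootstrap} applies with $\beta=2\sigma$.
\end{proof}

Our second main result determines the maps belonging to each order of convergence.

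\begin{theorem}\label{thm:main}
Let $\Phi$ be $\theta$-regular, and let $f\in H^{\gamma_0}(\cM,\cN)$ for some $\gamma_0>m/2$. For each quasi-uniform $X$, choose any $\lambda\in[0,h^{2\sigma-m}]$. Then
\[
\cE_X:=\|f-Q_{X,\lambda,\cN}f\|_{L_2}
\]
is well-defined for small $h$, and the following statements hold as $h\to0$, with $X$ running through all quasi-uniform sets.
\begin{enumerate}
\item For $m/2<\beta<2\sigma$, we have $\cE_X=\cO(h^\beta)$ if and only if $f\in B_{2,\infty}^\beta$.
\item We have $\cE_X=\cO(h^{2\sigma})$ if and only if $f\in H^{2\sigma}$. In this case, with $c,C>0$ independent of $f$,
\[
c\|\Pi_fLf\|_{L_2}\le\liminf h^{-2\sigma}\cE_X\le\limsup h^{-2\sigma}\cE_X\le C\|\Pi_fLf\|_{L_2}.
\]
\item We have $\cE_X=o(h^{2\sigma})$ if and only if $f$ is $\Psi$-harmonic. In this case, $\cE_X=\cO(h^{2\sigma+\theta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $\beta=2\sigma$ in the last two statements, and decrease $\gamma_0$ so that $\gamma_0<\beta$. Let $e_X=f-Q_{X,\lambda}f$. Since $\varepsilon=h$, Proposition \ref{prop:linear} and Lemma \ref{lem:scaled}(i) show that $\|e_X\|_{L_\infty}\to0$. For small $h$, Lemma \ref{lem:transfer}(i) thus gives well-definedness and
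\begin{equation}\label{equiv}
\tfrac12\|\Pi e_X\|_{L_2}\le\cE_X\le2\|\Pi e_X\|_{L_2}.
\end{equation}
By Proposition \ref{prop:linear}, the linear map $f\mapsto e_X$ into $L_2$ has norm $\cO(h^{\gamma_0})$ on $H^{\gamma_0}$ and $\cO(h^{2\sigma})$ on $H^{2\sigma}$. By real interpolation, its norm on $B_{2,\infty}^\beta$ is $\cO(h^\beta)$ if $\beta<2\sigma$. So the smoothness conditions in the first two statements are sufficient.

Conversely, assume $\cE_X=\cO(h^\beta)$. We verify the assumption of Lemma \ref{lem:bootstrap}, so let $f\in H^\gamma$ with $\gamma_0\le\gamma<\beta$. As in the inverse theory of splines on mixed partitions \cite[Chapter 6]{Schumaker}, we use sets of sites which stay away from each other. Let $X$ be a maximal set with mutual distances at least $t$. Move each $x_j\in X$ by the distance $t/4$ to a point $x_j'$, and call the new set $X'$. Both sets have fill distance at most $5t/4$ and separation radius at least $t/4$, so both are quasi-uniform. The function $\zeta=\sum_j\varphi_{x_j',t/4}$ vanishes on $X$ and equals $1$ on $X'$. Split
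\[
D_t=A+A',\qquad A:=t^{2\sigma}L\zeta R_t,\qquad A':=t^{2\sigma}L(1-\zeta)R_t .
\]
For $v\in L_2$ we have $\langle\Psi(\cdot,x_j),Av\rangle=t^{2\sigma}(\zeta R_tv)(x_j)=0$. Thus the $L_2$-adjoint $A^*$ annihilates every kernel approximant with centers in $X$. Likewise, $(A')^*$ annihilates those with centers in $X'$. Hence
\begin{equation}\label{twosets}
D_tf=A^*e_X+(A')^*e_{X'} .
\end{equation}
By Lemma \ref{lem:scaled}(ii) and \eqref{resolvent}, $A$ is bounded on $L_2$ uniformly in $t$. Moreover,
\[
[\iota_k,A]=t^{2\sigma}[\iota_k,L]\zeta R_t+t^{2\sigma}L\zeta[\iota_k,R_t]
\]
has norm $\cO(t^\theta)$ on $L_2$, by Proposition \ref{prop:L}(ii) for the first term and \eqref{commR} for the second. The same holds for $A'$. By Lemma \ref{lem:comm} with $s=0$, the commutators of $\Pi$ with $A$ and $A'$ have norm $\cO(t^{\alpha\theta})$. As $\Pi$ is symmetric, so do its commutators with their adjoints. Multiplying \eqref{twosets} by $\Pi$ therefore gives
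\begin{align*}
\|\Pi D_tf\|_{L_2}&\le C\big(\|\Pi e_X\|_{L_2}+\|\Pi e_{X'}\|_{L_2}\big)+Ct^{\alpha\theta}\big(\|e_X\|_{L_2}+\|e_{X'}\|_{L_2}\big)\\
&\le C\big(t^\beta+t^{\gamma+\alpha\theta}\big),
\end{align*}
where we used \eqref{equiv} and Proposition \ref{prop:linear}. Lemma \ref{lem:bootstrap} now shows that the smoothness conditions are necessary.

Next, let $f\in H^{2\sigma}$. By \eqref{leading} and Proposition \ref{prop:commG},
\[
\|\Pi e_X-G(\Pi Lf)\|_{L_2}=\cO(h^{2\sigma+\theta}).
\]
The two-sided bound follows from \eqref{equiv}, \eqref{boundG} and Lemma \ref{lem:lower} with $v=\Pi Lf$.

Finally, the second statement shows that $\cE_X=o(h^{2\sigma})$ if and only if $f\in H^{2\sigma}$ and $\Pi Lf=0$. By Proposition \ref{prop:harmonic}, this means that $f$ is $\Psi$-harmonic. The last display and \eqref{equiv} then give $\cE_X=\cO(h^{2\sigma+\theta})$.
\end{proof}

We add three comments on these results. First, the gain for $\Psi$-harmonic maps is due to the projection. By \eqref{errorG} and Lemma \ref{lem:lower}, the ambient approximant of a nonzero $\Psi$-harmonic map has $L_2$-order exactly $2\sigma$ in the setting of Theorem \ref{thm:main}.

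Second, the gain needs neither symmetry nor quasi-uniformity of the sites. By Theorem \ref{thm:direct} and Proposition \ref{prop:harmonic}, every $\Psi$-harmonic $f$ satisfies
\begin{equation}\label{gain}
\|f-Q_{X,\lambda,\cN}f\|_{W_q^\mu}=\cO(\varepsilon^{2\sigma+\theta-\nu}),\qquad\varepsilon\to0,
\end{equation}
for arbitrary $X$, all $\lambda\ge0$ and all $\sigma$-admissible $(\mu,q)$.

Third, on a general manifold $\cM$ we have proved the orders beyond $\sigma$ and Theorem \ref{thm:main} only for $\theta$-regular kernels. This leaves out $\phi_{d,k}$ for odd $d$, where $\phi_{d+2,k}$ is a substitute with the same native space. The part $\beta\le\sigma$ of Theorem \ref{thm:direct} holds for all kernels satisfying \eqref{decay}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples involving spheres}\label{sec:examples}

We close with explicit $\Psi$-harmonic maps and with a computation showing that the exponent $2\sigma+1$ is best possible.

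\subsection{Maps given by spherical harmonics}

Let $\cM=S^m\subseteq\R^{m+1}$ and let $\Phi$ be radial. By the Funk--Hecke formula, $T$ acts as a scalar on the spherical harmonics of each degree. It thus commutes with $\Lambda$, and $L:H^s\to H^{s-2\sigma}$ is an isomorphism for all $s$. This is all that the first statement of Theorem \ref{thm:direct} needs. On spheres, that statement therefore holds up to $\beta=2\sigma$ for every radial kernel with \eqref{decay}, including all kernels used in the experiments of \cite{FW}.

Now let the components of $f:S^m\to S^n$ be spherical harmonics of one common degree. Examples are the identity, the maps $z\mapsto z^k$ of the circle and the Hopf map $S^3\to S^2$. Then $Lf$ is a multiple of $f$, hence normal to $S^n$, and $f$ is $\Psi$-harmonic. For a Mat\'ern kernel and arbitrary sites, \eqref{gain} shows that normalizing the interpolant of such a map gives the $L_2$-error $\cO(h^{2\sigma+1})$.

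\subsection{The identity map of the circle}

Let $\cM=\cN=S^1\subseteq\mathbb C$, parametrized by the angle $x$, and let $f(x)=e^{ix}$. Let $X$ consist of the $N$-th roots of unity, so that $h=\pi/N$. A radial kernel with \eqref{decay} has the expansion
\[
\Psi(x,y)=\sum_{k\in\Z}a_ke^{ik(x-y)},\qquad a_{-k}=a_k\asymp(1+|k|)^{-2\sigma},
\]
because it reproduces $H^\sigma$. The vector $f(X)$ is an eigenvector of the circulant matrix $\Psi(X,X)$. For every $\lambda\ge0$, the function $Q_{X,\lambda}f$ is therefore a positive multiple of $e^{ix}(1+w(x))$, where
\[
w(x)=\frac1{a_1}\sum_{j\ne0}a_{jN+1}e^{ijNx},\qquad\operatorname{Im}w(x)=\frac1{a_1}\sum_{j\ge1}(a_{jN+1}-a_{jN-1})\sin(jNx).
\]
Since $|w|\le CN^{-2\sigma}$, we have for large $N$
\[
|f-Q_{X,\lambda,\cN}f|=\Big|1-\frac{1+w}{|1+w|}\Big|\ge\frac12|\operatorname{Im}w|,
\]
and hence $\cE_X\ge c|a_{N+1}-a_{N-1}|$. If $\cE_X$ were $o(N^{-2\sigma-1})$, we would obtain
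\[
a_{N-1}=\sum_{k\ge0}(a_{N+2k-1}-a_{N+2k+1})=o(N^{-2\sigma}),
\]
which is false. So for $1$-regular kernels, and in particular for Mat\'ern kernels, the exponent in the third statement of Theorem \ref{thm:main} cannot be increased in general. We do not claim that $2\sigma+\theta$ is best possible for $\theta<1$.

\end{document}
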